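# Resolving Random Gaussian Mixtures at High SNR via Monge–Ampère Envelopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which centers of a random Gaussian Mixture Model (GMM) can be learned from $n$ samples, and how accurately. The mixture has $k$ standard Gaussian centers in a fixed dimension $d$, Dirichlet weights, and a known spherical covariance. We assume that the signal-to-noise ratio is at least of order $k^{1/d}$ and is $o(k^{2/d}/\log k)$, and that $\log n\asymp k^{2/d}/\mathrm{SNR}$. For all but $o(k)$ centers, the optimal error at a center $x$ is $n^{-u(x)/2+o(1)}$, where the exponent $u$ is given by an envelope problem for the complex Monge–Ampère operator. The exponent is explicit when $\mathrm{SNR}\gg k^{1/d}$. In that case, in the plane, the number of centers that can be located to superpolynomial accuracy in $k$ is asymptotically $\min\{k,\ \mathrm{SNR}\cdot\log n/6\}$, and they are the outermost ones. The results are information-theoretic.

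## 1. Introduction

Zimin et al. (2025) train transformers to recover the mixing measure of a GMM whose centers and weights are drawn at random. They find that performance is governed by the signal-to-noise ratio (SNR), and they suggest that choosing an SNR amounts to choosing a number of clusters. This raises a question that precedes any choice of architecture: at a given SNR, which clusters do the data determine?

Existing guarantees do not answer it. Minimax rates deteriorate quickly with $k$ because of specially arranged centers (Wu & Yang, 2020). Other bounds depend on the smallest distance between two centers (Moitra, 2015; Regev & Vijayaraghavan, 2017; Qiao et al., 2022). For random centers this distance is of order $k^{-2/d}$, far below the typical spacing $k^{-1/d}$. The closest work is that of Anderson et al. (2014), who show that random points in low dimension support two nearly indistinguishable mixtures. Their weights are chosen after seeing the points, and their exponent has an unspecified constant. Carpentier & Verzelen (2026) study random centers in growing dimension, for low-degree methods.

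We compute the exact error exponent of almost every component in the high-SNR range described in the abstract. The answer compares two densities: $d+1$ unknowns per center, and the degrees of freedom that survive the noise. This count is familiar from sampling theory (Landau, 1967) and from polynomial interpolation (Alexander & Hirschowitz, 1995). Here the second density is the Monge–Ampère measure of an unknown function, whose restriction to $\mathbb R^d$ is the error exponent itself. In one variable, related constrained equilibrium problems describe discrete orthogonal polynomials (Rakhmanov, 1996).

## 2. Random mixtures and the Monge–Ampère envelope

Fix $d\ge1$ and let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. Draw independent centers $x_1,\dots,x_k\sim\varphi$ and independent weights $p\sim\mathrm{Dirichlet}(1,\dots,1)$. We observe $n$ independent samples from
$$\sum_{i=1}^k p_i\,\mathcal N(x_i,\sigma^2I_d),$$
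where $k$ and $\sigma$ are known. This is the ensemble of Zimin et al. (2025), except that we fix $\sigma$ rather than the ratio of between-class to within-class scatter. That ratio is $(1+o_P(1))\sigma^{-2}$, so we write $\mathrm{SNR}=\sigma^{-2}$.

Throughout, $k\to\infty$ and
$$\log k=o(\log n),\qquad \frac{\log n}{\mathrm{SNR}}\to\lambda^2\in[0,\infty),\qquad \frac{k}{(\mathrm{SNR}\cdot\log n)^{d/2}}\to a\in(0,\infty).\tag{1}$$
The components overlap heavily, since $k\sigma^d\to\infty$. The case $\lambda>0$ corresponds to $\mathrm{SNR}\asymp k^{1/d}$. The case $\lambda=0$ covers $k^{1/d}\ll\mathrm{SNR}\ll k^{2/d}/\log k$.

Write $z=x+iy\in\mathbb C^d$ and $\Phi(z)=1+|y|^2$. For a locally bounded plurisubharmonic (psh) function $v$, let $\mathrm{MA}(v)$ be its Monge–Ampère measure (Bedford & Taylor, 1982). We normalize it to have density $\pi^{-d}\det(\partial\bar\partial v)$ when $v$ is smooth. Given a continuous $\kappa\ge0$ on $\mathbb R^d$, let $\mu_\kappa=(d+1)\kappa(x)\,dx$, viewed as a measure on $\mathbb R^d\subset\mathbb C^d$. Define
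$$\mathcal S_\kappa=\big\{v\text{ psh and locally bounded on }\mathbb C^d:\ v\le\Phi,\ \ \mathrm{MA}(v)\ge\mu_\kappa\text{ on }\{v>0\}\big\}.$$
Theorem 4.1 shows that $\mathcal S_\kappa$ has a largest element $U_\kappa$.

If $\lambda>0$, the *exponent* is
$$u(x)=U_\kappa(x/\lambda),\qquad \kappa(x)=a\,\varphi(\lambda x).\tag{2}$$
If $\lambda=0$, it is
$$u(x)=\big(1-r(x)^2\big)_+,\qquad r(x)=2\pi\Big(\frac{(d+1)\,a\,\varphi(x)}{\omega_d}\Big)^{1/d},\tag{3}$$
where $\omega_d$ is the volume of the unit ball. Formula (3) is the value of $U_\kappa$ on $\mathbb R^d$ for the constant $\kappa=a\varphi(x)$. In both cases $0\le u\le1$.

## 3. Results

An *estimator* is a possibly randomized map from the sample to a list of $k$ points. Let $e_i$ be the distance from $x_i$ to this list.

**Theorem 3.1.** *Assume (1), and define $u$ by (2) or (3).*

*(i) There is an estimator such that, for every $\varepsilon>0$, all but $o_P(k)$ centers satisfy $e_i\le n^{-u(x_i)/2+\varepsilon}$.*

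*(ii) For every estimator and every $\varepsilon>0$, all but $o_P(k)$ centers satisfy $e_i\ge n^{-u(x_i)/2-\varepsilon}$.*

*(iii) Suppose that $\lambda=0$ and that $\rho_k\to0$ faster than every power of $1/k$. For every estimator, only $o_P(k)$ centers satisfy both $u(x_i)=0$ and $e_i\le\rho_k$.*

The proof is in Appendices B and C. Parts (ii) and (iii) apply to any transformer followed by K-means, whatever its depth, flow time or training. The estimator in (i) is a posterior sample in an auxiliary Gaussian model. We do not claim that it is efficient.

The experiments of Zimin et al. (2025) are in the plane. There (3) reads $u(x)=(1-6a\,e^{-|x|^2/2})_+$, and $e^{-|x_i|^2/2}$ is uniform on $(0,1)$. Parts (i) and (iii) therefore give an exact conversion between SNR and number of clusters.

**Corollary 3.2.** *Assume (1) with $d=2$ and $\lambda=0$. Let $\rho_k=n^{-o(1)}$ tend to zero faster than every power of $1/k$. The largest number of centers that an estimator can locate to within $\rho_k$ is*
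$$\min\Big\{k,\ \frac{\mathrm{SNR}\cdot\log n}{6}\Big\}+o_P(k).$$

In this setting the mixture is learned from the outside in. For all but $o_P(k)$ values of $j$, the $j$-th outermost center has optimal squared error $n^{o(1)}\min\{1,e^{6j/\mathrm{SNR}}/n\}$.

## 4. From interpolation to estimation

Set $L=\log n$ and measure lengths in units of $\sigma\sqrt L$, so that the noise variance becomes $1/L$. A linear statistic of the data estimates $\sum_ip_iP(x_i)$, where $P$ is the Gaussian smoothing of a test function. To isolate one center, $P$ should be large there, while its *jet* $jP=(P,\nabla P)$ should be small at the other centers.

For a finite set $S\subset\mathbb R^d$ and an entire function $P$, we therefore define
$$\|P\|_S^2=\int_{\mathbb C^d}|P|^2e^{-L\Phi}+\sum_{x\in S}|jP(x)|^2,\qquad \Lambda_S(z)=\max_{\|P\|_S\le1}|P(z)|^2,\qquad u_S=\frac{\log\Lambda_S}{L}.$$
The function $u_S$ is psh.

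**Theorem 4.1.** *Let $L\le k^{O(1)}$ and $\log k=o(L)$. Let $S$ consist of at most $k$ i.i.d. points, from which those outside a deterministic set may be discarded. Suppose that $S$ has intensity $L^d\kappa_L$, where $\kappa_L$ converges locally uniformly to a continuous function $\kappa$. Then $\mathcal S_\kappa$ has a largest element $U_\kappa$, and $u_S\to U_\kappa$ in probability, in both $L^1_{\rm loc}(\mathbb C^d)$ and $L^1_{\rm loc}(\mathbb R^d)$.*

The proof is in Appendix A. It compares determinants of weighted $L^2$ norms, in the spirit of Berman & Boucksom (2010).

Theorem 4.1 describes only the linearized problem. For Theorem 3.1(i) we must also exclude distant mixtures that fit the data. We show that two posterior samples have nearly the same tangent space, and that this forces their centers to agree. This is a quantitative form of the tangent-space criteria for uniqueness of tensor decompositions (see Chiantini et al., 2017). The lower bounds use the integration by parts behind the van Trees inequality (Gill & Levit, 1995).

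## 5. Conclusion

In the regime (1), a single function describes which centers of a random GMM can be learned at a polynomial rate in $n$, and gives that rate. It provides an architecture-free benchmark for transformer measure flows. Our results concern the centers only, allow $o(k)$ exceptions, and do not cover $\mathrm{SNR}\ll\log n$. It remains open whether a weight-tied attention flow, or any algorithm running in time polynomial in $n$, attains the exponent $u$.

## References

Alexander, J. and Hirschowitz, A. Polynomial interpolation in several variables. *J. Algebraic Geom.*, 4, 1995.

Anderson, J., Belkin, M., Goyal, N., Rademacher, L., and Voss, J. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. In *COLT*, 2014.

Bedford, E. and Taylor, B. A. A new capacity for plurisubharmonic functions. *Acta Math.*, 149, 1982.

Bedford, E. and Taylor, B. A. Fine topology, Šilov boundary, and $(dd^c)^n$. *J. Funct. Anal.*, 72, 1987.

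Berman, R. Bergman kernels and local holomorphic Morse inequalities. *Math. Z.*, 248, 2004.

Berman, R. and Boucksom, S. Growth of balls of holomorphic sections and energy at equilibrium. *Invent. Math.*, 181, 2010.

Berndtsson, B. An introduction to things $\bar\partial$. In *Analytic and Algebraic Geometry*. AMS, 2010.

Carpentier, A. and Verzelen, N. The low-degree sample complexity of clustering Gaussian mixtures with more groups than dimensions. arXiv:2611.25163, 2026.

Cegrell, U. Pluricomplex energy. *Acta Math.*, 180, 1998.

Chiantini, L., Ottaviani, G., and Vannieuwenhoven, N. On generic identifiability of symmetric tensors of subgeneric rank. *Trans. Amer. Math. Soc.*, 369, 2017.

Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

Guedj, V. and Zeriahi, A. *Degenerate Complex Monge–Ampère Equations*. EMS, 2017.

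Landau, H. J. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.*, 117, 1967.

Moitra, A. Super-resolution, extremal functions and the condition number of Vandermonde matrices. In *STOC*, 2015.

Qiao, M., Guruganesh, G., Rawat, A. S., Dubey, A., and Zaheer, M. A Fourier approach to mixture learning. In *NeurIPS*, 2022.

Rakhmanov, E. A. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.*, 187, 1996.

Regev, O. and Vijayaraghavan, A. On learning mixtures of well-separated Gaussians. In *FOCS*, 2017.

Shtarkov, Y. M. Universal sequential coding of single messages. *Probl. Inf. Transm.*, 23, 1987.

Tian, G. On a set of polarized Kähler metrics on algebraic manifolds. *J. Differential Geom.*, 32, 1990.

Wu, Y. and Yang, P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48, 2020.

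Yomdin, Y. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 264, 1983.

Zimin, A., Kutakh, A., Polyanskiy, Y., and Rigollet, P. Learning Gaussian mixture models via transformer measure flows. In *MOSS Workshop, ICML*, 2025.

## A. Proof of Theorem 4.1

We write $n=e^L$ and $\eta=L^{-1/2}$. The notation $A\lesssim B$ means $A\le n^{o(1)}B$, so it absorbs powers of $k$. Constants $C$ do not depend on $k$ and may change from line to line.

We use three standard facts; see Guedj & Zeriahi (2017) for background.

**(F1)** A locally uniformly bounded sequence of psh functions $v_L$ has a subsequence converging in $L^1_{\rm loc}(\mathbb C^d)$ to a psh function $v$. Along it, $\limsup v_L(z_L)\le v(z)$ whenever $z_L\to z$ (Hartogs' lemma). The convergence also holds in $L^1_{\rm loc}(\mathbb R^d)$, because Lebesgue measure on $\mathbb R^d$ does not charge pluripolar sets (Cegrell, 1998). It follows that $x\mapsto\sup_{|z-x|\le\eta}v_L(z)$ also converges to $v$ in $L^1_{\rm loc}(\mathbb R^d)$.

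**(F2)** For locally bounded psh functions, $\mathrm{MA}(v+w)\ge\mathrm{MA}(v)+\mathrm{MA}(w)$, and $\mathrm{MA}(\max(v,w))=\mathrm{MA}(v)$ on $\{v>w\}$. If $v_j\downarrow v$ and $w_j\downarrow w$, then $w_j\mathrm{MA}(v_j)\to w\,\mathrm{MA}(v)$ weakly (Bedford & Taylor, 1982; 1987).

**(F3)** Let $V$ be smooth on a domain $B$, and let $K_L$ be the Bergman kernel of $B$ with weight $e^{-LV}$. Then $\beta_L(z)=L^{-d}K_L(z,z)e^{-LV(z)}$ is locally uniformly bounded, and
$$\limsup\beta_L\le\pi^{-d}\det(\partial\bar\partial V)\,\mathbf 1\{\partial\bar\partial V>0\}$$
(Berman, 2004). If $B=\mathbb C^d$ and $V$ is psh, then $\beta_L$ converges pointwise to the right-hand side (the peak-section theorem; Tian, 1990; Berndtsson, 2010).

### A.1. Elementary estimates

By Plancherel's theorem, with $\widehat P$ the unitary Fourier transform of $P|_{\mathbb R^d}$,
$$\|P\|_\emptyset^2=(\pi/L)^{d/2}e^{-L}\int|\widehat P(\xi)|^2e^{|\xi|^2/L}\,d\xi.\tag{4}$$
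For $\zeta\in\mathbb C^d$ there is an entire function with $|P_\zeta(z)|^2=\exp\big(L(|y|^2-|z-\zeta|^2/2)\big)$, since the exponent is pluriharmonic. Testing with $P_\zeta$, and applying the mean value inequality to $P/P_\zeta$, gives
$$\min\{\Phi,\tfrac32|y|^2\}-o(1)\le u_S\le\Phi+o(1).\tag{5}$$
This holds uniformly over bounded $y$ and over all sets of at most $2k$ points.

For $x\in S$, define
$$\ell_x=u_{S\setminus x}(x),\qquad \mathrm{osc}_x=\sup_{|z-x|\le\eta}u_{S\setminus x}(z)-\ell_x.$$
Also set $\Lambda^+(z)=\sup_{|z'-z|\le\eta/4}\Lambda_S(z')$.

**Lemma A.1.**

*(a) Let $T\subset S$ and $\|P\|_T\le1$. There is a function $\tilde P$, with jets within $n^{-5}$ of those of $P$ on $\{|y|\le3\}$, that has the following property. If $Q(z)=\int e^{i\xi\cdot z}dq(\xi)$, where $\|q\|_{TV}\lesssim1$ and $q$ is supported in $\{|\xi|\le\beta L\}$ with $\beta\le1$, then $\|\tilde PQ\|_T\lesssim n^{11\beta}$.*

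*(b) If $x\in S$ and $\|P\|_{S\setminus x}\le1$, then $|jP(z)|^2\lesssim\Lambda^+(z)$ for $|y|\le5/2$.*

*(c) Every jet at $x\in S$ of squared length at most $n^{\ell_x-\mathrm{osc}_x}$ is attained by a function $R$ with $\|R\|_{S\setminus x}\lesssim1$.*

*Proof.* (a) Remove the frequencies above $10L$. The bound on the jets follows from (4) and Cauchy–Schwarz. Shifting the remaining frequencies by at most $\beta L$ multiplies the weight in (4) by at most $n^{21\beta}$. On $\mathbb R^d$ we have $|jQ|\lesssim1$.

(b) Take $Q=\sin^2(z_1-x_1)$, whose jet vanishes at $x$. Then $\|\tilde PQ\|_S\lesssim1$, so $|\tilde PQ|^2\lesssim\Lambda_S$. Every point is the center of a circle in the $z_1$ direction, of radius at most $\eta/8$, on which $|Q|\gtrsim1$. Apply the maximum principle and Cauchy's estimate. The error $P-\tilde P$ is negligible by (5).

(c) Let $P$ be extremal for $\Lambda_{S\setminus x}(x)$. Cauchy's estimate gives $|\nabla P(x)|^2\lesssim n^{\ell_x+\mathrm{osc}_x}$. The jets at $x$ of the $d+1$ functions
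$$\tilde P,\qquad \tilde P\sin(z_1-x_1),\quad\dots,\quad\tilde P\sin(z_d-x_d)\tag{6}$$
form a triangular matrix with diagonal entries $\tilde P(x)$. Solving this system gives coefficients $\lesssim1$. ∎

### A.2. Limit points

Each point $x\in S$ is independent of $S\setminus x$. Hence (5) and (F1) give
$$\mathbb E\,L^{-d}\sum_{x\in S\cap K}\mathrm{osc}_x\to0\quad\text{for every compact }K.\tag{7}$$
Partition $\mathbb R^d$ into cubes of diameter $\eta/4$. Over the cubes meeting $K$, the absolute deviations of the point counts from their means sum to $o_P(L^d)$.

Every subsequence has a further subsequence along which these two normalized sums tend to zero almost surely, for every $K$. Fix such a realization, and let $U$ be any limit point of $u_S$. It suffices to show that $U$ is the largest element of $\mathcal S_\kappa$. Write $\mu=\mu_\kappa$.

If $x\in S$ and $x'$ lie in the same cube, Lemma A.1(b) gives
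$$u_S(x')-\mathrm{osc}_x\le\ell_x\le\sup_{|z-x'|\le\eta}u_S(z)+o(1).$$
By (F1), we obtain the vague convergence
$$(d+1)L^{-d}\sum_{x\in S}\delta_{(x,\ell_x)}\longrightarrow(\mathrm{id},U)_\#\mu.\tag{8}$$

### A.3. The limit belongs to $\mathcal S_\kappa$

By (5), $0\le U\le\Phi$. Let $f\ge0$ be smooth, with compact support in a bounded domain $B\subset\{|y|<2\}$. Fix $t,\varepsilon\in(0,1)$, and let $U_j\downarrow U$ be psh mollifications. Set $W=U_j+\varepsilon$ and $V=W-tf$.

On holomorphic functions on $B$, consider the forms $N_V(P)=\int_B|P|^2e^{-LV}$, its analogue $N_W$, and
$$q(P)=k^{-C}\sum_{x\in S,\ f(x)>\varepsilon}n^{-V_+(x)}|jP(x)|^2,$$
where $V_+=\max(V,0)$. For large $C$, Cauchy's estimate on balls of radius $1/L$ gives $N_W+q\le N_V$.

The difference $N_V-N_W$ is of trace class. Apply Jensen's inequality in an $N_V$-orthonormal basis that diagonalizes $N_W$. This gives
$$\log\det\frac{N_W+q}{N_W}\le\log\det\frac{N_V}{N_W}\le L^{d+1}\,t\int f\beta_L,\tag{9}$$
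where $\beta_L$ is associated with $V$ as in (F3).

To bound the left side from below, add the terms of $q$ one at a time. The point $x$ contributes $\log\det(I+k^{-C}n^{-V_+(x)}G)$, where $G$ is the Gram matrix of its jet functionals in the current norm. The functions (6) have current norm $\lesssim1$. For the $N_W$ part this follows from Lemma A.1(b) and Hartogs' lemma, and for the other points it follows from $V_+\ge0$. Their jets are triangular, so $\det G\gtrsim n^{(d+1)\ell_x}$. The contribution of $x$ is therefore at least
$$(d+1)L\,(\ell_x-V_+(x))_+-o(L).$$

Note that $(U-V_+)_+$ vanishes where $f\le\varepsilon$. Combining (8), (9) and (F3) yields
$$\int(U-V_+)_+\,d\mu\le t\int f\,\mathrm{MA}(U_j+C_ft|z|^2).$$
Let $\varepsilon\to0$ and $j\to\infty$. The left side tends to $\int\min(U,tf)\,d\mu$. Divide by $t$ and let $t\to0$. By (F2),
$$\int_{\{U>0\}}f\,d\mu\le\int f\,\mathrm{MA}(U).$$
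Hence $U\in\mathcal S_\kappa$.

### A.4. The limit dominates $\mathcal S_\kappa$

Let $g=(4|y|-3)_+$ for $|y|\le2$, and $g=\Phi$ otherwise. This function is convex, and $g\le U$ by (5).

First consider a smooth psh function $V\le\Phi$ on $\mathbb C^d$. Assume that $V\le g-c$, for some $c>0$, outside a compact subset of the interior of a compact set $K_0\subset\{|y|\le5/2\}$. We claim that
$$\mathrm{MA}(V)(\{U<V\})\le\mu(\{U\le V\}).\tag{10}$$

Fix $\gamma>0$. Let $S_1$ be the set of $x\in S\cap K_0$ with $\ell_x\le V(x)+\gamma$ or $\mathrm{osc}_x>\gamma$. Suppose that $P$ is entire, that $\int|P|^2e^{-LV}\le1$, and that $jP=0$ on $S_1$.

Then $\|P\|_\emptyset\le1$, and $|jP|\lesssim1$ at real points outside $K_0$. At each $x\in(S\cap K_0)\setminus S_1$ we have $|jP(x)|^2\lesssim n^{V(x)}\le n^{\ell_x-\mathrm{osc}_x}$. Lemma A.1(c) gives a function $R_x$ with the same jet at $x$, so that $\|P-\sum R_x\|_S\lesssim1$. Lemma A.1(b) now gives $|P|^2\lesssim\Lambda^+$ on $K_0$.

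Let $K\subset\{U<V\}$ be compact. By Hartogs' lemma, $|P|^2e^{-LV}$ is exponentially small on $K$, uniformly over such $P$. The conditions on $S_1$ define a subspace of codimension at most $(d+1)|S_1|$. Splitting the Bergman kernel along this subspace gives
$$L^d\int_K\beta_L\le(d+1)|S_1|+o(1).$$
By (F3), (7) and (8), $\mathrm{MA}(V)(K)\le\mu(K_0\cap\{U\le V+\gamma\})$. This proves (10). Applying (10) to $V-s$ and integrating over $s>0$ gives
$$\int(V-U)_+\,\mathrm{MA}(V)\le\int(V-U)_+\,d\mu.\tag{11}$$

Now let $v\in\mathcal S_\kappa$ and $\varepsilon>0$. Put $v'=v+\varepsilon(2|y|^2-|x|^2-20)$, so that $v'\le\Phi-2\varepsilon-\varepsilon|x|^2$ on $\{|y|<3\}$. Define $w=\max(v',g-\varepsilon)$ on this tube, and $w=g-\varepsilon$ elsewhere. Then $w$ is psh and $w\le\Phi-\varepsilon$. Moreover, $w=g-\varepsilon$ outside a compact subset of $\{|y|\le2\}$.

Inequality (11) applies to fine mollifications of $w$. Since $(V-U)_+=\max(V,U)-U$, it passes to $w$ by (F2).

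On $\{w>U\}$ we have $v'>g-\varepsilon$. By (F2), on this set
$$\mathrm{MA}(w)\ge\mathrm{MA}(v)+(\varepsilon/2\pi)^d\,\mathrm{Leb}.$$
At its real points, $v>v'>U\ge0$, so $\mathrm{MA}(v)\ge\mu$ there. Thus (11) forces $w\le U$ almost everywhere, and hence everywhere. Letting $\varepsilon\to0$ gives $v\le U$ on $\{|y|<3\}$. Elsewhere $U=\Phi\ge v$. This proves Theorem 4.1. ∎

### A.5. The exponent of a typical center

**Lemma A.2.** *Assume (1). Let $S$ be the set of centers, in units of $\sigma\sqrt L$. We may first discard $o(k)$ prescribed indices, and the centers outside $[-R_k,R_k]^d$ for some $R_k\to\infty$. Then all but $o_P(k)$ centers $x_i$, with rescaled position $x$, satisfy $\ell_x=u(x_i)+o(1)$ and $\mathrm{osc}_x=o(1)$.*

*Proof.* If $\lambda>0$, the limiting normalized intensity is $a\varphi(\lambda x)$. Apply Theorem 4.1 to $S\setminus x$, which is independent of $x$, and use (7). Replacing $\sigma\sqrt L$ by $\lambda$ is harmless, because dilations act continuously on $L^1_{\rm loc}$.

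If $\lambda=0$, condition on the rescaled unit cube that contains $x$, and move that cube to the origin. Along any subsequence on which its original position tends to a point $b$, the limiting intensity is the constant $\kappa=a\varphi(b)$. It remains to compute $U_\kappa$.

By invariance under real translations and orthogonal maps, $U_\kappa$ is a convex radial function of $y$. Let its subdifferential at $0$ be the ball of radius $2r$. The part of $\mathrm{MA}(U_\kappa)$ on $\mathbb R^d$ then has density $\omega_d(r/2\pi)^d$. The bound $U_\kappa(0)+2r|y|\le\Phi$ gives $U_\kappa(0)\le1-r^2$. If $U_\kappa(0)>0$, membership in $\mathcal S_\kappa$ forces $r\ge r(b)$.

Conversely, both $0$ and $1-r(b)^2+2r(b)|y|$ belong to $\mathcal S_\kappa$. Hence $U_\kappa(0)=u(b)$. ∎

## B. Proof of Theorem 3.1(i)

### B.1. Reduction to a polynomial model

Write $p_i=w_i/\sum_lw_l$ with independent standard exponential variables $w_i$. Let $\theta=(w_i,x_i)_{i\le k}\in\mathbb R^D$, where $D=(d+1)k$ and the centers are in their original units. The density of $\theta$ is at most one. With high probability, $|\theta|^2\le Ck$, all $w_i\ge k^{-2}$, and the centers are $k^{-3}$-separated. By (1), $L$ and $1/\sigma$ are at most $k^C$.

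Let $g_\theta=\sum_iw_i\varphi_\sigma(\cdot-x_i)\in L^2(\mathbb R^d)$, where $\varphi_\sigma$ is the $\mathcal N(0,\sigma^2I_d)$ density. Replace the entire $L^2$-valued map $x\mapsto\varphi_\sigma(\cdot-x)$ by a Taylor polynomial of degree $k^C$, with $C^1$ error at most $n^{-10}$ on $\{|x|\le k\}$. Applied to $k^{-C_0}\sqrt n\,g_\theta$, this produces a polynomial map
$$M:\mathbb R^D\to\mathbb R^N,\qquad N\le k^C,\quad \deg M\le k^C,$$
where $\mathbb R^N$ is a subspace of $L^2$.

The sum $\sum_lw_l$ is independent of the mixture and the data, so the estimator may draw it itself. Invert the empirical characteristic function on $\{|\xi|\le2\sqrt L/\sigma\}$. This estimates $g_\theta$ in $L^2$ with error $O_P(k^C/\sqrt n)$. For large $C_0$, it therefore estimates $M(\theta)$ with error $o_P(1)$.

After adding independent Gaussian noise, we obtain a variable whose joint law with $\theta$ is within $o(1)$ in total variation of that of
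$$Y=M(\theta)+Z,\qquad Z\sim\mathcal N(0,I_N).$$
The estimator draws $\theta'$ from the posterior given $Y$ and returns its centers. In this Gaussian model the pair $(\theta,\theta')$ is exchangeable.

### B.2. Two posterior samples have nearly the same tangent space

Put $H(\theta)=\frac12\log\det(I+\mathrm DM^\top\mathrm DM)$, where $\mathrm DM$ is the Jacobian. Define $H(\theta,\theta')$ in the same way from $F=M(\theta)-M(\theta')$.

**Lemma B.1.** *With probability tending to one, $H(\theta,\theta')\le H(\theta)+Ck\log k$.*

*Proof.* Let $\phi$ denote the standard Gaussian density in any dimension. We first prove the two bounds
$$\int\sup_\theta\ \phi(y-M(\theta))\,e^{-H(\theta)-|\theta|^2/2}\,dy\le k^{Ck},\tag{12}$$
$$\iint_{|\theta|,|\theta'|\le k,\ |F|\le4\sqrt N}e^{H(\theta,\theta')}\,d\theta\,d\theta'\le k^{Ck}.\tag{13}$$
The first is a weighted Shtarkov (1987) integral. Our bound on it adapts the approach of Yomdin (1983) to near-critical values.

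Replacing $M$ by $\Gamma(\theta)=(\theta,M(\theta))$ inside $\phi$ can only increase the integral in (12). At a maximizer, $\xi=y-\Gamma(\theta)$ satisfies
$$\mathrm D\Gamma^\top\xi=\nabla H+\theta.$$
These $D$ equations can be solved for the first $D$ coordinates of $\xi$, so they define a manifold $\Sigma$ of dimension $N+D$. After multiplication by $e^{2H}$ they are polynomial, of degree at most $k^C$.

By the area formula, the integral is at most
$$\int_\Sigma\phi(\xi)\,e^{-H-|\theta|^2/2}\,\Big|\bigwedge_l d(\Gamma_l+\xi_l)\Big|.$$
The wedge product expands into at most $k^{Ck}$ terms $\pm m_{I,T}\,d\theta_T\wedge d\xi_{I^c}$, where $m_{I,T}$ is a square minor of $\mathrm D\Gamma$. The singular values of $\mathrm D\Gamma$ are at least one and have product $e^H$, so $|m_{I,T}|\le e^H$. By Bézout's theorem, each value of $(\theta_T,\xi_{I^c})$ has at most $k^{CD}$ nondegenerate preimages in $\Sigma$. Integrating the Gaussian factors proves (12).

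For (13), the Cauchy–Binet formula bounds $e^{H(\theta,\theta')}$ by the sum of the absolute values of all square minors of $\mathrm DF$, including the empty one. There are at most $k^{Ck}$ of them. For each minor, fix the variables outside its columns. The area formula and Bézout's theorem bound its integral by $k^{Ck}$.

Let $\pi_Y$ be the density of $Y$. By (12) and Markov's inequality, with high probability
$$\phi(Y-M(\theta))/\pi_Y(Y)\le k^{Ck}e^{H(\theta)}.$$
On this event, the joint density of $(\theta,\theta',Y)$ is at most $k^{Ck}e^{H(\theta)}\phi(Y-M(\theta'))$. Both $Y-M(\theta)$ and $Y-M(\theta')$ are standard Gaussian, so $|F|\le4\sqrt N$ with high probability. Integrate out $Y$ and apply (13). On the intersection of these events, $e^{H(\theta,\theta')-H(\theta)}$ has expectation at most $k^{Ck}$. Markov's inequality completes the proof. ∎

We now express the lemma in terms of jets. For a finite set $T$, let $\mathbf G_T$ be the Gram matrix, in the norm $\|\cdot\|_\emptyset$, of all jet functionals on $T$. Put $\mathsf H(T)=\frac12\log\det(I+\mathbf G_T)$. Let $G_T(x)$ be the Gram matrix of the jet functionals at $x$ in the norm $\|\cdot\|_T$. Schur's formula gives
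$$\mathsf H(T\cup x)-\mathsf H(T)=\tfrac12\log\det(I+G_T(x)),\qquad \|G_T(x)\|=\max_{\|P\|_T\le1}|jP(x)|^2\lesssim n.\tag{14}$$

Let $S$ and $S'$ be the rescaled centers of $\theta$ and $\theta'$. Pairing the derivatives of $g_\theta$ with $h\in L^2$ gives $(P(x_i),w_i\nabla P(x_i))$, where $P=h*\varphi_\sigma$. By (4), with high probability,
$$I+\mathrm DM^\top\mathrm DM\ \text{ is within a constant factor of }\ I+E\,\mathbf G_SE\tag{15}$$
as a quadratic form, where $E$ is diagonal with entries in $[k^{-C},k^C]$. The same holds for the pair $(\theta,\theta')$. Lemma B.1 therefore gives
$$\mathsf H(S\cup S')\le\mathsf H(S)+Ck\log k=\mathsf H(S)+o(kL).\tag{16}$$

### B.3. Unmatched centers would increase the determinant

We work in rescaled units and write $u_x$ for the exponent at $x$. Let $S_0\subset S$ be the set of centers that satisfy the conclusion of Lemma A.2. Then $|S\setminus S_0|=o_P(k)$.

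**Lemma B.2.** *Let $x\in S'$ lie within $\eta/4$ of some $b\in S_0$, and suppose that $\Delta=\mathrm{dist}(x,S)\ge1/n$. Then there is a function $P$ with $\|P\|_{S_0}\le1$ and $|jP(x)|\gtrsim n^{u_b/2}\Delta$.*

*Proof.* Lemma A.1(c) gives a function $P_0$ with jet $(n^{u_b/2},0)$ at $b$ and $\|P_0\|_{S\setminus b}\lesssim1$. Its translate $P_1(z)=P_0(z+b-x)$ has the same $\|\cdot\|_\emptyset$ norm. By Lemma A.1(b), for every $c\in S_0$,
$$|jP_1(c)|^2\lesssim\Lambda^+(c+b-x)\le n^{\ell_c+\mathrm{osc}_c}\lesssim n^{u_c}.$$

Put $s_x(z)=A^2\sum_l\sin^2((z_l-x_l)/A)$, where $A=k^C$ exceeds the diameter of $S\cup S'$. On this set, $s_x(z)\asymp|z-x|^2$ and $|\nabla s_x(z)|\asymp|z-x|$.

Let $x_*$ be the point of $S$ nearest to $x$. By separation, $s_x\ge k^{-C}$ on $S\setminus x_*$. For each $c\in S_0\setminus x_*$, Lemma A.1(c) gives a function $R_c$ with the jet of $P_1/s_x$ at $c$ and $\|R_c\|_{S\setminus c}\lesssim1$. By Lemma A.1(a),
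$$P_2=P_1-\sum_cs_x\tilde R_c\quad\text{satisfies}\quad\|P_2\|_{S_0\setminus x_*}\lesssim1.$$
Its jet at $x$ is still $(n^{u_b/2},0)$. Finally, $s_{x_*}\tilde P_2$ has $\|\cdot\|_{S_0}$ norm $\lesssim1$, and its gradient at $x$ has length $\gtrsim n^{u_b/2}\Delta$. ∎

Call $x\in S'$ *unmatched* if $\mathrm{dist}(x,S)>n^{-u_x/2+\varepsilon}$. Suppose that at least $\varepsilon k$ points are unmatched.

Cut the cubes of diameter $\eta/4$ into $O(1/\varepsilon)$ pieces each, on which $u$ varies by at most $\varepsilon$. Any fixed ball in the original units meets only $o(k)$ pieces. Since $S$ and $S'$ have the same marginal law, their counts in the pieces differ by $o_P(k)$ in total. Hence all but $o_P(k)$ points of $S'$ share a piece with a point of $S_0$. Lemma B.2 thus gives $|jP(x)|\gtrsim n^{\varepsilon/2}$ for at least $\varepsilon k/2$ unmatched points.

Set $\beta=\varepsilon/100$, and let $A_0$ be a large constant. The expected number of pairs in $S'$ within distance $A_0/L$ is $O(k)$. We apply Markov's inequality and Turán's theorem. Except on an event of arbitrarily small probability, the above points contain an $(A_0/L)$-separated set $\mathcal X$ with $|\mathcal X|\ge ck$, for a constant $c>0$.

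Take a Schwartz function $\chi$ with $\chi(0)=1$ and spectrum in the ball of radius $1/2$. For large $A_0$, the matrix $(\chi(\beta L(x-x')))_{x,x'\in\mathcal X}$ is within $1/2$ of the identity in the row-sum norm. Inverting it and squaring gives multipliers $Q_x$ that are admissible in Lemma A.1(a), with $Q_x(x)=1$ and $jQ_x=0$ on $\mathcal X\setminus x$.

Multiply the functions of Lemma B.2 by these multipliers. This shows that
$$\|G_{S_0\cup\mathcal X\setminus x}(x)\|\gtrsim n^{\varepsilon-22\beta}\quad\text{for every }x\in\mathcal X.$$
By (14),
$$\mathsf H(S\cup S')\ge\mathsf H(S_0)+\tfrac14c\varepsilon kL\ge\mathsf H(S)+\tfrac14c\varepsilon kL-o(kL).$$
This contradicts (16).

Since $\varepsilon$ is arbitrary, only $o_P(k)$ points of $S'$ are unmatched. Exchangeability gives the same statement with $S$ and $S'$ interchanged. Returning to the original units costs a factor $n^{o(1)}$, which proves (i). ∎

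## C. Proof of Theorem 3.1(ii) and (iii)

### C.1. A van Trees inequality

Let $\gamma_k\to0$ and $R_k\to\infty$ sufficiently slowly. Reveal to the estimator the first $\lceil\gamma_kk\rceil$ components, and all components with centers outside $[-R_k,R_k]^d$. Only $o_P(k)$ components are revealed.

Let $B$ be this cube enlarged by $2\sigma\sqrt L$. A cube of side $\sigma\sqrt{\log k}$ in $B$ contains, on average, at least $c\gamma_k(L\log k)^{d/2}\min_B\varphi$ revealed centers of weight $w_i\ge1$. This is much larger than $\log k$. With high probability, the revealed components alone therefore ensure that $g_\theta\ge k^{-C}$ on $B$ and that $\sum_lw_l\ge1$. We condition on such a realization.

From now on, $\theta$, $M$ and $S$ refer to the hidden components. The coordinates of $\theta$ are independent, with unimodal densities bounded by $2$. For a location coordinate $\theta_j$, put
$$\Pi=(I+\mathrm DM^\top\mathrm DM)^{-1},\qquad \Xi=\Pi\mathbf e_j/\sqrt{\Pi_{jj}},$$
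where $\mathbf e_j$ is the $j$-th basis vector. Then $|\Xi|^2+|\mathrm DM\,\Xi|^2=1$ and $\Xi_j=\sqrt{\Pi_{jj}}$. The entries of $\Pi$ are rational functions of degree at most $k^C$. Along each coordinate line, each entry of $\Xi$ therefore has at most $k^C$ monotone pieces, and total variation at most $k^C$.

Given $\theta$, the score of the sample in the direction $\Xi$ has second moment at most $n\int(\partial_\Xi g_\theta)^2/g_\theta$. The part over $B$ is at most $k^C(1+|\theta|)^2$, because $|\mathrm DM\,\Xi|\le1$. By Cauchy–Schwarz and Gaussian tails, the part outside $B$ is at most $k^Cn^{-1}\sum_i(w_i+1/w_i)$. Since $\mathbb Ew_i^{-1/2}<\infty$, the absolute score has expectation at most $k^C$.

Let $\hat t$ be any real statistic, and let $\psi$ be the projection onto $[-\rho,\rho]$. Integrate by parts in each coordinate. The variation bound controls the derivatives of $\Xi$, and unimodality controls the prior and the boundary terms. We obtain
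$$\mathbb E\Big[\sqrt{\Pi_{jj}}\ \mathbf 1\{|\theta_j-\hat t|<\rho\}\Big]=\mathbb E\big[\Xi\cdot\nabla_\theta\psi(\theta_j-\hat t)\big]\le k^C\rho.$$

Let $x$ be the rescaled position of a hidden center $x_i$, and let $\theta_j$ be the first coordinate of $x_i$. The diagonal block of $(I+\mathbf G_S)^{-1}$ at $x$ is $(I+G_{S\setminus x}(x))^{-1}$. By (15), with high probability $\Pi_{jj}\ge k^{-C}/(1+\|G_{S\setminus x}(x)\|)$. A union bound over the $k$ listed points now gives, for all $J\ge1$,
$$\mathbb P\big(e_i<\rho,\ \|G_{S\setminus x}(x)\|\le J\big)\le k^C\rho\sqrt J+o(1).\tag{17}$$

By Lemma A.2 and Cauchy's estimate, $\|G_{S\setminus x}(x)\|\lesssim n^{u(x_i)}$ for all but $o_P(k)$ centers. Split the range of $u$ into intervals of length $\varepsilon$, and apply (17) on each interval. Since $k^C=n^{o(1)}$, this proves (ii). ∎

### C.2. Centers with exponent zero

Let $\lambda=0$. The set $\{r=1\}$ is null. By (17), it suffices to show that $\|G_{S\setminus x}(x)\|\le k^{O_P(1)}$ at a center with $r(x_i)>1$. Condition on this center and move it to the origin.

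Choose $\tau\in(0,1)$ with $1+2\tau<r(x_i)$, and choose $A$ with $\tau A^2\ge8$. Let $\mathcal T$ be the space of trigonometric polynomials of period $A$ with frequencies at most $(1+2\tau)L$. Its dimension is
$$m\sim\omega_d\big((1+2\tau)LA/2\pi\big)^d.$$
By thinning, with high probability $S\setminus x$ contains $K$ independent uniform points of $[-A/2,A/2]^d$, where $(d+1)K\sim(1+c)m$ for some $c>0$.

We first show that $K_0=m/(d+1)+O(L^{d-1})$ generic jets determine an element of $\mathcal T$. View $\mathcal T$ as a space of Laurent polynomials in $\zeta_l=e^{2\pi ix_l/A}$, with derivatives $\zeta_l\partial_{\zeta_l}$. A hyperplane contains $O(L^{d-1})$ of the exponents. Any subspace of larger dimension therefore contains $d+1$ elements with affinely independent leading exponents. Their jet determinant has a nonzero leading coefficient, so a generic jet imposes $d+1$ conditions on that subspace. Once the dimension is $O(L^{d-1})$, each further generic point imposes at least one condition. This proves the claim.

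Let $\mathbf M_t$ be the matrix, in the monomial basis, of the sum of the squared jets at $t$ independent uniform points. Some $m\times m$ minor of the jet matrix at $K_0$ points is a nonzero Laurent polynomial with integer coefficients. Its Mahler measure is at least one, so $\mathbb E\log\det\mathbf M_{K_0}\ge0$. On the other hand, $\log\det\mathbf M_{K+1}\le Cm\log L$.

The expected increments of $\log\det\mathbf M_t$ are nonincreasing for $t\ge K_0$, and $K-K_0$ is of order $m$. The last increment therefore has expectation $O(\log L)$. By translation invariance, simultaneously for all $T\in\mathcal T$,
$$|jT(0)|^2\le L^{O_P(1)}\sum_{x'}|jT(x')|^2,\tag{18}$$
where $x'$ runs over the $K$ points.

Finally, let $\|P\|_{S\setminus x}\le1$, and put $P_1(x')=P(x')e^{-\tau L|x'|^2}$ on $\mathbb R^d$. By (4) and Cauchy–Schwarz,
$$|\widehat P_1(\xi)|^2\lesssim\exp\Big(L-\frac{|\xi|^2}{(1+2\tau)L}\Big).$$
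Also $|jP|^2\lesssim n$ on $\mathbb R^d$. Periodize $P_1$ and remove the frequencies above $(1+2\tau)L$. This changes its jets on the cube by at most $n^{-\tau+o(1)}$ and produces an element of $\mathcal T$. Since $jP_1(0)=jP(0)$, inequality (18) gives $|jP(0)|^2\le k^{O_P(1)}$. This proves (iii). ∎
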